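\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\avg}{\frac1N\sum_d}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{\textbf{A Semiparametric Network Formation Model\\ with Externalities and Unobserved Heterogeneity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Candelaria (2020) uses a special regressor to identify and estimate homophily in a network with agent fixed effects and shocks of unknown distribution, provided that links do not affect one another. This paper removes that proviso. The surplus of a link may depend on the other links of the two agents, for example through their common friends. Information is complete, and the observed network is any stable network, selected by an unknown rule that may use all the unobservables. Given a pair-specific special regressor, I show that the homophily and externality coefficients are point identified from one network of $n\to\infty$ agents. A closed-form estimator converges at rate $\sqrt n/\log n$ whatever the strength of the externalities, and no estimator can converge uniformly faster than $\sqrt n$. Under a moderate influence condition, the same estimator attains the parametric rate $n$. It is then asymptotically normal up to a remainder that vanishes with the externality.

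\medskip\noindent\emph{Keywords:} Network formation, Externalities, Multiple equilibria, Fixed effects, Special regressor.
\end{abstract}

\section{Introduction}

Two similar people may be friends because they value similarity, because both are sociable, or because they already have friends in common. These explanations have different consequences for policy. Under the third one, an intervention that creates some links also changes the incentives to form others. In this paper, I separate the three forces using a single network, without specifying the distribution of the unobservables or the way in which an equilibrium is selected.

In the model, the undirected network $D$ on $n$ agents solves the simultaneous equations
\begin{equation}\label{eq:model}
D_{ij}=\1\left[v_{ij}+W_{ij}'\theta_0+S_{ij}(D)'\gamma_0+A_i+A_j-U_{ij}\ge0\right],\qquad i<j .
\end{equation}
The covariates $v_{ij}$ and $W_{ij}$ are observed. The fixed effect $A_i$ may depend in any way on the attributes that enter $W_{ij}$. The shock $U_{ij}$ has mean zero and heteroskedasticity of unknown form. The vector $S_{ij}(D)$ collects the externalities, such as the share of agents linked to both $i$ and $j$. The parameter of interest is $\beta_0=(\theta_0',\gamma_0')'$.

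Candelaria (2020) studies \eqref{eq:model} with $\gamma_0=0$ imposed. He applies the inverse density transformation of Lewbel (2000) to the special regressor $v_{ij}$ and differences out the fixed effects within groups of four agents. His conclusion raises the question of what a special regressor can identify in the presence of externalities. His argument does not extend to that case. A change in $v_{ij}$ can alter the neighboring links, and it can also alter which solution of \eqref{eq:model} is selected. Hence $S_{ij}(D)$ is independent of neither $v_{ij}$ nor $U_{ij}$. Moreover, the number of solutions can be exponential in $n$.

This paper makes three contributions. First, Theorem \ref{th:id} shows that the special regressor moment condition holds, up to an error of order $\log n/\sqrt n$, at all solutions of \eqref{eq:model} simultaneously. The sign and size of $\gamma_0$ are unrestricted. This yields point identification of $\beta_0$ and a consistent closed-form estimator (Theorem \ref{th:cons}). The key step is a bound of $\exp(Cn\log^2n)$ on the expected number of solutions, out of $2^{n(n-1)/2}$ possible networks.

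Second, Theorem \ref{th:an} shows that the estimator converges at rate $n$ when the externalities are moderate, again under any selection rule. It has a centered normal limit with an estimable variance when $\gamma_0$ equals or tends to zero. The case $\gamma_0=0$ gives the conclusion of the limit theorem in Candelaria (2020) for dense networks, together with a test of the restriction that he imposes.

Third, Theorem \ref{th:lb} shows that the difference between the two rates is unavoidable. With strong externalities, equilibrium selection can imitate a change of order $n^{-1/2}$ in $\theta_0$. The first rate is therefore optimal up to its logarithmic factor.

I now relate these results to earlier work.

One literature allows for fixed effects and excludes externalities. Graham (2017) treats logistic shocks, Toth (2017) and Gao (2020) leave the distribution of the shocks unspecified, and Zeleneev (2026) allows for nonadditive heterogeneity. Qu, Chen, Yan and Chen (2024) extend the special regressor method to directed networks and to inference on the fixed effects. Links are conditionally independent in all of these papers.

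A second literature allows for externalities and restricts the heterogeneity. Leung (2015) assumes that the shocks are private information, and Mele (2017) specifies a process that selects the network. Sheng (2020) and de Paula, Richards-Shubik and Tamer (2018) leave selection unrestricted and obtain bounds. Lewbel and Tang (2015) use special regressors in games of incomplete information.

The closest papers combine the two features. Pelican and Graham (2020) test for the absence of externalities under logistic shocks, and Wu (2024) studies a game of incomplete information. Gao, Li and Xu (2026) derive identifying restrictions for a static model with interdependent links and fixed effects. Their framework accommodates sparse networks, which mine does not. Gao and Niu (2026) and Dano, Graham and Sbai Sassi (2026) consider networks observed over time. I am not aware of an earlier rate of convergence, or a lower bound, for a complete information model with fixed effects, an unknown shock distribution and unrestricted selection.

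Section \ref{s:model} describes the model. Section \ref{s:id} establishes identification, Section \ref{s:inf} studies the estimator, and Section \ref{s:con} concludes. The theorems are proved in Appendix \ref{app:A} and the supporting lemmas in Appendix \ref{app:B}.

\section{Network formation model}\label{s:model}

There are $n\ge5$ agents and $N=\binom n2$ dyads $d=\{i,j\}$. A network is an array $D\in\{0,1\}^N$. Agent $i$ has type $T_i=(X_i,A_i)$, where $X_i\in\mathbb R^K$ is observed and $A_i\in\mathbb R$ is not. Let $W_{ij}=g_0(X_i,X_j)$ for a known, bounded and symmetric function $g_0$. The externalities have the form
\begin{equation}\label{eq:S}
S_{ij}(D)=\frac1n\sum_{k\ne i,j}\psi_{ijk}(D_{ik},D_{jk}),\qquad \psi_{ijk}(a,b)=\psi(a,b,X_i,X_j,X_k),
\end{equation}
where $\psi$ is a known and bounded vector function with $\psi_{ijk}(a,b)=\psi_{jik}(b,a)$. They take values in $\cS$, the closed convex hull of zero and the range of $\psi$.

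\begin{definition}[Stability]
A network is stable if it satisfies \eqref{eq:model} at every dyad. The set of stable networks is denoted by $\cE_n$.
\end{definition}

This is pairwise stability with transfers (Bloch and Jackson, 2006), with the index in \eqref{eq:model} as the joint marginal surplus of the link. The researcher observes all $X_i$ and $v_{ij}$, and one element of $\cE_n$. That element may be any measurable function of the types, the regressors, the shocks and an external random draw. The selection rule may change with $n$.

\begin{example}[Common friends]\label{ex:cf}
If $\psi_{ijk}(a,b)=ab$, then $S_{ij}$ is the share of agents linked to both $i$ and $j$. A stable network exists almost surely for either sign of $\gamma_0$. One is obtained by maximizing
\[
\sum_{i<j}D_{ij}(v_{ij}+W_{ij}'\theta_0+A_i+A_j-U_{ij})+\frac{\gamma_0}{n}\sum_{i<j<k}D_{ij}D_{ik}D_{jk}.
\]
\end{example}

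Equation \eqref{eq:S} also covers common friends weighted by their attributes, and benefits from friends of friends, $\psi_{ijk}(a,b)=b\,w(X_i,X_k)+a\,w(X_j,X_k)$.

\subsection{Notation}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between lines. Let $R_{ij}(D)=(W_{ij}',S_{ij}(D)')'$. For a tetrad $\sigma=(i,k;j,l)$ of distinct agents, let
\[
\tilde R_\sigma=R_{ij}-R_{il}-R_{kj}+R_{kl}.
\]
Define $\tilde Q_\sigma$ in the same way, but with the members of $\sigma$ omitted from the sum in \eqref{eq:S}. Thus $\tilde Q_\sigma=\tilde R_\sigma+O(1/n)$, and $\tilde Q_\sigma$ involves no link within the tetrad. The instrument for dyad $\{i,j\}$ is
\[
z_{ij}(D)=\frac1{(n-2)(n-3)}\sum_{k\neq i,j}\ \sum_{l\ne i,j,k}\tilde Q_{(i,k;j,l)} .
\]
It is bounded and symmetric, and it has three further properties.
\begin{enumerate}
\item[(Z1)] $\sum_{j\ne i}z_{ij}=0$ for every $i$, because $\tilde Q_\sigma$ changes sign when $j$ and $l$ are exchanged.
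\item[(Z2)] $z_{ij}=R_{ij}-\bar R_i-\bar R_j+\bar R+O(1/n)$ uniformly, where $\bar R_i$ and $\bar R$ are the row and overall means.
\item[(Z3)] $z_d$ does not depend on $D_d$. Changing another link $D_e$ changes $z_d$ by at most $C/n$. If $d$ and $e$ are disjoint, the change is at most $C/n^2$, since only a fraction $O(1/n)$ of the tetrads is affected.
\end{enumerate}
Finally, let $\Gamma_n(D)=N^{-1}\sum_dz_d(D)R_d(D)'$. Up to $O(1/n)$, this is one quarter of the average of $\tilde R_\sigma\tilde R_\sigma'$ over tetrads. When the argument $D$ is omitted, it is the observed network.

\section{Identification}\label{s:id}

\begin{assumption}\label{a:samp}
The types $T_i$ are i.i.d. Given all the types, the pairs $(v_{ij},U_{ij})$ are independent across dyads, and the distribution of each is a function of $(T_i,T_j)$.
\end{assumption}

\begin{assumption}\label{a:sr}
Given $(T_i,T_j)$, the regressor $v_{ij}$ is independent of $U_{ij}$ and has a uniformly bounded density $f(v\mid X_i,X_j)$. This density is positive on an interval $\mathbb S_v$, possibly unbounded, that contains zero, and it vanishes elsewhere. Almost surely, $U_{ij}-W_{ij}'\theta_0-s'\gamma_0-A_i-A_j\in\mathbb S_v$ for all $s\in\cS$.
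\end{assumption}

Assumption \ref{a:sr} contains the usual exclusion and support conditions. Both concern primitives only, and $v_{ij}$ is not assumed to be independent of $S_{ij}(D)$. Assumption \ref{a:samp} requires the special regressor to have a pair-specific component. This is the design in the Monte Carlo study of Candelaria (2020). His formal setup instead builds $v_{ij}$ from two agent-level variables. I do not cover that case, in which the regressor shifts all of an agent's links at once.

\begin{assumption}\label{a:mean}
$A_i$ and $U_{ij}$ are integrable, and $\E[U_{ij}\mid T_i,T_j]=0$.
\end{assumption}

Candelaria (2020) conditions only on $(X_i,X_j)$. Some strengthening of that condition is needed for a rate faster than $\sqrt n$, even without externalities.\footnote{Let $W_{ij}$ be scalar, let $A_i$ be independent of $X_i$, and let $U_{ij}$ be independent noise minus $W_{ij}(A_i+A_j-2\E A_i)$. Given the types, links depend on $\theta_0$ only through $\theta_0-2\E A_i$, and $\E A_i$ must be learned from $n$ agents.}

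\begin{assumption}\label{a:rank}
The smallest singular value of $\Gamma_n$ exceeds some $c>0$ with probability tending to one.
\end{assumption}

This is the tetrad rank condition of Candelaria (2020), with $S_{ij}$ added to the regressors. It involves only observed quantities. It does not call for an excluded instrument, because the fixed effects themselves can supply the required variation.\footnote{In Example \ref{ex:cf}, let $v_{ij}$ be uniform and $\gamma_0=0$. Link probabilities are then linear in $A_i+A_j$. The limit of the tetrad difference of $S$ is a nonzero multiple of $(A_i-A_k)(A_j-A_l)$, plus terms that are affine in these two differences given the $X$'s. If $A_i$ is not a function of $X_i$, neither is this limit a function of the $X$'s. The assumption then reduces to the rank condition for $W$ alone.}

For $\tau>0$, write $f_d=f(v_{ij}\mid X_i,X_j)$ and define
\[
D^*_{d,\tau}=\frac{D_d-\1[v_d>0]}{f_d}\,\1[f_d\ge\tau],\qquad \Psi_{n,\tau}(D)=\avg z_d(D)D^*_{d,\tau}.
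\]

\begin{theorem}\label{th:id}
Let Assumptions \ref{a:samp}--\ref{a:mean} hold. For every $\tau>0$ there is a constant $C_\tau$ such that, with probability at least $1-e^{-n}$,
\[
\max_{D\in\cE_n}\left|\Psi_{n,\tau}(D)-\Gamma_n(D)\beta_0\right|\le C_\tau\frac{\log n}{\sqrt n}+B_{n,\tau}.
\]
The trimming bias $B_{n,\tau}\ge0$ satisfies $\sup_n\E B_{n,\tau}\to0$ as $\tau\to0$. It is zero if $f\ge\tau$ on $\mathbb S_v$.
\end{theorem}
\begin{proof}See Appendix \ref{p:id}.\end{proof}

\begin{corollary}\label{c:id}
Under Assumptions \ref{a:samp}--\ref{a:rank}, for every $\epsilon>0$,
\[
\lim_{\tau\to0}\limsup_{n\to\infty}P\left(|\Gamma_n^{-1}\Psi_{n,\tau}-\beta_0|>\epsilon\right)=0.
\]
Hence $\beta_0$ is point identified: two structures that satisfy the assumptions, and generate the same distribution of the data for every $n$, have the same $\beta_0$.
\end{corollary}
\begin{proof}See Appendix \ref{p:cor}.\end{proof}

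Since the maximum in Theorem \ref{th:id} is over all stable networks, the researcher neither solves the game nor models the selection rule.

\section{Inference}\label{s:inf}

In this section the structure may vary with $n$, provided that $\beta_0$ stays bounded and the constants in the assumptions stay fixed.

\subsection{Consistency}

The first step estimates $f$ with a bandwidth $h$, where $1/h$ is an integer.

\begin{assumption}\label{a:smooth}
$X_i$ has support $[0,1]^K$ and a density bounded away from zero and infinity. The interval $\mathbb S_v$ is compact and known. On $\mathbb S_v\times[0,1]^{2K}$, the density $f$ is bounded away from zero and has bounded derivatives up to some order $M>2K+1$.
\end{assumption}

\begin{assumption}\label{a:band}
$nh^M\to0$, and $n^{1-\delta}h^{2K+1}\to\infty$ for some $\delta\in(0,1)$.
\end{assumption}

The order of smoothness and the bandwidth conditions are those of Candelaria (2020). No smoothness is required of the distributions of $A_i$ or $U_{ij}$.

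I use a piecewise polynomial kernel, which avoids trimming at the boundary. Let $\zeta_d=(v_{ij},X_i,X_j)$ for $i<j$. Divide the range of each coordinate into $1/h$ equal intervals, which gives $J=h^{-(2K+1)}$ cells. Let $\mathcal P$ be the space of functions that are, on each cell, polynomials of degree less than $M$ in each coordinate. Define the measure $\nu$ by
\[
\int b\,d\nu=\frac1N\sum_{i<j}\int_{\mathbb S_v}b(v,X_i,X_j)\,dv .
\]
For an orthonormal basis $\{b_m\}$ of $\mathcal P$ in $L^2(\nu)$ and an array $q=(q_d)$, set
\[
\cK(\zeta,\zeta')=\sum_mb_m(\zeta)b_m(\zeta'),\qquad \cK_n[q](\zeta)=\avg q_d\,\cK(\zeta_d,\zeta).
\]
The density estimator is $\widehat f=\cK_n[1]$, and the estimator of $\beta_0$ is
\begin{equation}\label{eq:est}
\widehat\beta_n=\Gamma_n^{-1}\avg z_d\widehat D^*_d,\qquad \widehat D_d^*=\frac{D_d-\1[v_d>0]}{\widehat f(\zeta_d)} .
\end{equation}

\begin{theorem}\label{th:cons}
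Under Assumptions \ref{a:samp}--\ref{a:rank}, \ref{a:smooth} and \ref{a:band}, and for every selection rule,
\[
\widehat\beta_n-\beta_0=O_p\left(\log n/\sqrt n\right).
\]
\end{theorem}
\begin{proof}See Appendix \ref{p:cons}.\end{proof}

\subsection{Asymptotic Distribution}

Let $\kappa=\sup|\gamma_0'\{\psi(1,b,\cdot)-\psi(0,b,\cdot)\}|$, where the supremum is over $b$ and the attributes. One link then changes the surplus of an adjacent link by at most $\kappa/n$. Let $\bar g\le\sup f$ be an upper bound on the density of $U_{ij}-v_{ij}$ given the types.

\begin{assumption}\label{a:mod}
$2\kappa\bar g\le\rho$ for a constant $\rho<1$, and $\E[\,|U_{ij}|\mid T_i,T_j]\ge c$.
\end{assumption}

The first part is a moderate social influence condition in the sense of Horst and Scheinkman (2006). In Example \ref{ex:cf} it reads $2|\gamma_0|\bar g\le\rho$. It does not make the stable network unique. The second part keeps the variance from degenerating.

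To estimate the variance, let $\widehat\varepsilon_d$ be the residuals from the least squares fit of $\widehat D_d^*-R_d'\widehat\beta_n$ by arrays of the form $a_i+a_j$. Let $\widehat q_d=z_d\widehat D_d^*/\widehat f(\zeta_d)$ and $\widehat\phi=\cK_n[\widehat q\,]$, and define
\begin{align*}
\widehat\xi_d&=z_d\widehat\varepsilon_d-\widehat\phi(\zeta_d)+\int_{\mathbb S_v}(\widehat\phi\,\widehat f\,)(v,X_i,X_j)\,dv,\\
\widehat\Sigma_n&=\Gamma_n^{-1}\Big(\avg\widehat\xi_d\widehat\xi_d'\Big)(\Gamma_n^{-1})'.
\end{align*}
The terms in $\widehat\phi$ account for the first step, as in Newey (1994).

\begin{theorem}\label{th:an}
Under Assumptions \ref{a:samp}--\ref{a:rank} and \ref{a:smooth}--\ref{a:mod}, and for every selection rule, $\widehat\beta_n-\beta_0=O_p(1/n)$. More precisely, the eigenvalues of $\widehat\Sigma_n$ lie in $[c,C]$ with probability tending to one, and
\[
\sqrt N\,\widehat\Sigma_n^{-1/2}(\widehat\beta_n-\beta_0)=Z_n+O_p\big(|\gamma_0|^{1/2}\big)+o_p(1),\qquad Z_n\Rightarrow\mathcal N(0,I).
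\]
\end{theorem}
\begin{proof}See Appendix \ref{p:an}.\end{proof}

If $\gamma_0=0$, or if $\gamma_0\to0$ at any speed, Wald inference on $\beta_0$ is asymptotically exact. In particular, the Wald test of $\gamma_0=0$ has correct asymptotic size, and its power tends to one whenever $n|\gamma_0|\to\infty$. For a fixed $\gamma_0\neq0$, the bound on the remainder has the same order as $Z_n$, and I do not claim a centered normal limit. In that case, Wald regions whose critical value diverges arbitrarily slowly have coverage tending to one.

\subsection{A Lower Bound}

Without a restriction such as Assumption \ref{a:mod}, the rate $n$ is unattainable. This holds for the homophily coefficient, and it holds even if $\gamma_0$, $f$ and the fixed effects are known.

\begin{theorem}\label{th:lb}
Consider Example \ref{ex:cf} with $\gamma_0=20$ and scalar $\theta_0$. For every $\alpha<1/2$ there are $c>0$ and two sequences of structures with selection rules, $P_{n,0}$ and $P_{n,1}$, as follows. Both satisfy Assumptions \ref{a:samp}--\ref{a:rank} and \ref{a:smooth}, with the same $f$ and with $A_i=0$. Every estimator $\check\theta_n$ satisfies
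\[
\liminf_{n\to\infty}\max_{j\in\{0,1\}}P_{n,j}\left(|\check\theta_n-\theta_0(P_{n,j})|\ge c/\sqrt n\right)\ge\alpha .
\]
\end{theorem}
\begin{proof}See Appendix \ref{p:lb}.\end{proof}

In the construction, every nearly even division of the agents into two groups supports a stable network. The selection rule chooses a division that is slightly correlated with the shocks, and this correlation looks like homophily.

\section{Conclusion}\label{s:con}

A pair-specific special regressor identifies both homophily and externalities from one network, with fixed effects, unknown heteroskedasticity and arbitrary equilibrium selection. One closed-form estimator attains the parametric rate when externalities are moderate, and the best possible rate up to a logarithm when their strength is unrestricted. The analysis is confined to dense networks and to externalities of the form \eqref{eq:S}. Sparse networks, the logarithmic gap, and the exact limit distribution at a fixed $\gamma_0\ne0$ remain open.

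\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Arora, S., D. Karger and M. Karpinski (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. Syst. Sci.} 58.

Bloch, F. and M. Jackson (2006). Definitions of equilibrium in network formation games. \emph{Int. J. Game Theory} 34.

Bousquet, O., Y. Klochkov and N. Zhivotovskiy (2020). Sharper bounds for uniformly stable algorithms. \emph{Proceedings of COLT}.

Candelaria, L. E. (2020). A semiparametric network formation model with unobserved linear heterogeneity. arXiv:2007.05403.

Chatterjee, S. and A. Dembo (2016). Nonlinear large deviations. \emph{Adv. Math.} 299.

Dano, K., B. Graham and Y. Sbai Sassi (2026). Homophily and transitivity in dynamic network formation. arXiv:2609.14049.

de Paula, \'A., S. Richards-Shubik and E. Tamer (2018). Identifying preferences in networks with bounded degree. \emph{Econometrica} 86.

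Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20.

Gao, W. Y. (2020). Nonparametric identification in index models of link formation. \emph{J. Econometrics} 215.

Gao, W. Y., M. Li and Z. Xu (2026). Tractable identification of strategic network formation models with unobserved heterogeneity. arXiv:2603.08634.

Gao, W. Y. and Y. Niu (2026). Identification in dynamic dyadic network formation models with fixed effects. arXiv:2604.07488.

Graham, B. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85.

Horst, U. and J. Scheinkman (2006). Equilibria in systems of social interactions. \emph{J. Econ. Theory} 130.

Kleitman, D. and K. Winston (1982). On the number of graphs without 4-cycles. \emph{Discrete Math.} 41.

Leung, M. (2015). Two-step estimation of network-formation models with incomplete information. \emph{J. Econometrics} 188.

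Leung, M. (2019). A weak law for moments of pairwise stable networks. \emph{J. Econometrics} 210.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{J. Econometrics} 97.

Lewbel, A. and X. Tang (2015). Identification and estimation of games with incomplete information using excluded regressors. \emph{J. Econometrics} 189.

Mele, A. (2017). A structural model of dense network formation. \emph{Econometrica} 85.

Mossel, E., J. Neeman and A. Sly (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Relat. Fields} 162.

Newey, W. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62.

Pelican, A. and B. Graham (2020). An optimal test for strategic interaction in social and economic network formation between heterogeneous agents. NBER working paper.

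Qu, L., L. Chen, T. Yan and Y. Chen (2024). Inference in semiparametric formation models for directed networks. arXiv:2405.19637.

Sheng, S. (2020). A structural econometric analysis of network formation games through subnetworks. \emph{Econometrica} 88.

Toth, P. (2017). Semiparametric estimation in network formation models with homophily and degree heterogeneity. Working paper.

Wu, S. (2024). Two-step estimation of network formation models with unobserved heterogeneities and strategic interactions. Working paper.

Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.
\par}

\appendix
\section{Appendix}\label{app:A}

Except in Appendices \ref{p:cor} and \ref{p:lb}, probabilities and expectations are conditional on the types unless stated otherwise. Constants do not depend on the types. I call $(v_d,U_d)$ the draws of dyad $d$. For $d=\{i,j\}$ and $s\in\cS$, define
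\begin{gather*}
\mu_d=W_d'\theta_0+A_i+A_j,\qquad t_d=U_d-v_d-\mu_d,\qquad y_d(s)=\1[t_d\le s'\gamma_0],\\
y_d^*(s)=\frac{y_d(s)-\1[v_d>0]}{f_d}\1[f_d\ge\tau],\qquad \varepsilon_d(s)=y_d^*(s)-\E y_d^*(s).
\end{gather*}
The expectation is taken at a fixed $s$, before any random argument is substituted. A network $D$ is stable if and only if $D_d=y_d(S_d(D))$ for all $d$. Since $t_d$ has a bounded density,
\begin{equation}\label{eq:lip}
|\varepsilon_d(s)|\le C,\qquad \E|y_d(s)-y_d(s')|+\E|\varepsilon_d(s)-\varepsilon_d(s')|\le C|s-s'|,
\end{equation}
with constants that depend on $\tau$. Under Assumption \ref{a:smooth}, I take $\tau$ to be a lower bound for $f$.

\subsection{Proof of Theorem \ref{th:id}}\label{p:id}

\textbf{Part 1: A fixed value of the externality.}
For $x\in\mathbb S_v$ we have $\int_{\mathbb S_v}(\1[v\ge x]-\1[v>0])\,dv=-x$, and the integrand vanishes for $|v|>|x|$. Following Lewbel (2000), apply this with $x=U_d-\mu_d-s'\gamma_0$. Assumptions \ref{a:sr} and \ref{a:mean} give
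\begin{equation}\label{eq:lewbel}
\sup_{s\in\cS}\left|\E y_d^*(s)-\mu_d-s'\gamma_0\right|\le b_{d,\tau},
\end{equation}
where $b_{d,\tau}$ is the expected Lebesgue measure of
\[
\{v\in\mathbb S_v: f(v\mid X_i,X_j)<\tau,\ |v|\le|U_d-\mu_d|+\textstyle\sup_{\cS}|s'\gamma_0|\}.
\]
The unconditional mean of $b_{d,\tau}$ does not depend on $d$ or $n$. It tends to zero with $\tau$ by dominated convergence.

\medskip\noindent\textbf{Part 2: All stable networks.}
Let $w_d:\cS\to\mathbb R$ be nonrandom functions that are uniformly bounded and uniformly Lipschitz. Put $\eta_d(s)=w_d(s)\varepsilon_d(s)$ and $\lambda=\log n/\sqrt n\le1$, and define
\[
m_d(s)=\E e^{\lambda\eta_d(s)},\qquad p_d(s)=\E\big[y_d(s)e^{\lambda\eta_d(s)}\big]/m_d(s).
\]
Because $\eta_d(s)$ is bounded and centered, $1\le m_d(s)\le e^{C\lambda^2}$. By \eqref{eq:lip}, the functions $p_d:\cS\to[0,1]$ are uniformly Lipschitz. For a fixed network $D$, the values $S_d(D)$ are nonrandom. Independence across dyads therefore gives
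\begin{align*}
\E\sum_{D\in\cE_n}e^{\lambda\sum_d\eta_d(S_d(D))}
&=\sum_{D\in\{0,1\}^N}\prod_d\E\Big[\1[y_d(S_d(D))=D_d]\,e^{\lambda\eta_d(S_d(D))}\Big]\\
&\le e^{C\lambda^2N}\sum_{D\in\{0,1\}^N}\prod_dp_d(S_d(D))^{D_d}\{1-p_d(S_d(D))\}^{1-D_d}.
\end{align*}
By Lemma \ref{l:count}, the right side is at most $\exp(Cn\log^2n)$. By Markov's inequality, for any $C_1$ there is $C_2$ such that
\begin{equation}\label{eq:dev}
P\Big(\max_{D\in\cE_n}\avg w_d(S_d(D))\,\varepsilon_d(S_d(D))>C_2\frac{\log n}{\sqrt n}\Big)\le e^{-C_1n}.
\end{equation}

\medskip\noindent\textbf{Part 3: The instruments.}
Apply \eqref{eq:dev} with $w_d(s)$ equal to plus or minus each coordinate of $(W_d',s')'$. Apply it also with $w_{ij}=a_i+a_j$ for each of the $2^n$ vectors $a\in\{-1,1\}^n$. For large $C_1$, all these bounds hold together with probability at least $1-e^{-n}$. By linearity, they then hold for all $a\in[-1,1]^n$. Property (Z2) now yields
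\[
\max_{D\in\cE_n}\Big|\avg z_d(D)\,\varepsilon_d(S_d(D))\Big|\le C\frac{\log n}{\sqrt n}.
\]
If $D$ is stable, then $D^*_{d,\tau}=y_d^*(S_d(D))$. Since (Z1) removes the fixed effects,
\begin{equation}\label{eq:score}
\Psi_{n,\tau}(D)-\Gamma_n(D)\beta_0=\avg z_d(D)\left\{y_d^*(S_d(D))-\mu_d-S_d(D)'\gamma_0\right\}.
\end{equation}
By \eqref{eq:lewbel}, the term in braces is within $b_{d,\tau}$ of $\varepsilon_d(S_d(D))$. The theorem follows with $B_{n,\tau}=C_zN^{-1}\sum_db_{d,\tau}$, where $C_z$ bounds $|z_d|$. \qed

\subsection{Proof of Corollary \ref{c:id}}\label{p:cor}

By Theorem \ref{th:id}, Assumption \ref{a:rank} and Markov's inequality, the upper limit in $n$ is at most $C\sup_n\E B_{n,\tau}/\epsilon$. This tends to zero with $\tau$. The distribution of $(v_{12},X_1,X_2)$ determines $f$. Two observationally equivalent structures therefore give $\Gamma_n^{-1}\Psi_{n,\tau}$ the same distribution, and it cannot concentrate near two different points. \qed

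\subsection{Proof of Theorem \ref{th:cons}}\label{p:cons}

By Lemma \ref{l:first}, $\max_d|\widehat D_d^*-D^*_{d,\tau}|=o_p(n^{-1/2})$. The instruments are bounded and $B_{n,\tau}=0$. The result follows from Theorem \ref{th:id} and Assumption \ref{a:rank}. \qed

\subsection{Proof of Theorem \ref{th:an}}\label{p:an}

I use the objects of Appendix \ref{b:elim}. For a set $F$ of dyads, $\cC^F$ is a set of networks that contains $\cE_n$ and does not depend on the draws in $F$. The network $D^F$ is a designated element of $\cC^F$. I abbreviate $F=\{d\}$ and $F=\{d,e\}$ by the superscripts $d$ and $de$. The nonrandom vectors $s_d$ and $z_d^0$ approximate $S_d$ and $z_d$, and $D_d^0=y_d(s_d)$.

\medskip\noindent\textbf{Part 1: Removing the interdependence.}
Let
\[
G_d(D)=z_d(D)\,\varepsilon_d(S_d(D))-z_d^0\,\varepsilon_d(s_d).
\]
For a fixed $D$, this is a bounded and centered function of the draws of $d$. I show that
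\begin{equation}\label{eq:G}
\max_{D\in\cE_n}\Big|\avg G_d(D)\Big|=O_p(\sqrt\kappa/n)+o_p(1/n).
\end{equation}

For $d=\{i,j\}\in F$, let $O_d^F=\max_{D,D'\in\cC^F}|G_d(D)-G_d(D')|$. Let $\omega_d^F$ be its expectation given the draws outside $F$. Over $\cC^F$, the value $\varepsilon_d(S_d(D))$ varies by at most $C\1[t_d\in I_d^F]+|I_d^F|$. The conditional mean of this bound is at most $C|I_d^F|$. By (Z3) and \eqref{eq:length}, for $|F|\le2$,
\[
\omega_d^F\le\frac Cn\Big(\kappa+\Delta_i^F+\Delta_j^F+\frac1n\sum_k\Delta_k^F\Big)+\sum_{e\in F\setminus\{d\}}\Big(\frac C{n^2}+\frac Cn\1[d\cap e\neq\emptyset]\Big).
\]
The $\Delta_k^F$ are nonnegative integers, and Lemma \ref{l:deg} bounds their second moments by $C\kappa$. Hence
\begin{equation}\label{eq:omega}
\E\omega_d^d\le\frac{C\kappa}n,\qquad \E(\omega_d^{de})^2\le\frac{C\kappa}{n^2}+\frac C{n^4}+\frac C{n^2}\1[d\cap e\ne\emptyset].
\end{equation}
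Both $D^d$ and every stable network lie in $\cC^d$. By the first bound,
\[
\E\max_{D\in\cE_n}\Big|\avg\{G_d(D)-G_d(D^d)\}\Big|\le C\kappa/n .
\]

It remains to control $V=N^{-1}\sum_dG_d(D^d)$. I use a leave-two-out calculation from the analysis of stable algorithms; see Bousquet, Klochkov and Zhivotovskiy (2020). Let $d\neq e$. Both $G_e(D^e)$ and $G_e(D^{de})$ have mean zero given the draws outside $e$, and $G_d(D^{de})$ does not depend on the draws of $e$. The same holds with $d$ and $e$ exchanged. Therefore
\[
\E\big[G_d(D^d)'G_e(D^e)\big]=\E\big[\{G_d(D^d)-G_d(D^{de})\}'\{G_e(D^e)-G_e(D^{de})\}\big].
\]
The three networks $D^d$, $D^e$ and $D^{de}$ lie in $\cC^{de}$, so the right side is at most $\E[O_d^{de}O_e^{de}]$. These two factors are independent given the draws outside $\{d,e\}$. Thus $\E[O_d^{de}O_e^{de}]=\E[\omega_d^{de}\omega_e^{de}]$, which is bounded by \eqref{eq:omega} and the Cauchy--Schwarz inequality.

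For the diagonal terms, condition on the draws outside $d$ and use \eqref{eq:lip} and Lemma \ref{l:mf}. Uniformly in $d$,
\[
\E|G_d(D^d)|^2\le C\,\E\big\{|z_d(D^d)-z_d^0|+|S_d(D^d)-s_d|\big\}=o(1).
\]
A fraction $O(1/n)$ of the pairs $(d,e)$ intersect. Hence $\E|V|^2\le C\kappa/n^2+o(n^{-2})$, which proves \eqref{eq:G}.

\medskip\noindent\textbf{Part 2: The first step.}
Let $q_d=z_d(D_d-\1[v_d>0])/f_d^2$, and define $q_d^0$ in the same way from $z_d^0$ and $D_d^0$. Lemma \ref{l:mf} gives $N^{-1}\sum_d|q_d-q_d^0|=O_p(\sqrt{\log n/n})$. Lemma \ref{l:first} gives $\|\widehat f-f\|_\infty=O_p(n^{-1/2-\delta/3})$ and $\|\E\widehat f-f\|_\infty=o(1/n)$. Expanding $1/\widehat f$ around $1/f$,
\[
\avg z_d(\widehat D_d^*-D^*_{d,\tau})=-\avg q_d^0\,(\widehat f-\E\widehat f\,)(\zeta_d)+o_p(1/n).
\]
The average on the right is $N^{-2}\sum_{d,e}k_{de}$, where
\[
k_{de}=q_d^0\{\cK(\zeta_d,\zeta_e)-\bar\cK_e(\zeta_d)\},\qquad \bar\cK_e(\zeta)=\E\cK(\zeta,\zeta_e).
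\]
Since $|k_{de}|\le CJ$, the terms with $d=e$ contribute $O(J/N)$. For $d\neq e$, let $\E_d$ integrate over the draws of $d$. The variable $k_{de}-\E_dk_{de}$ has mean zero given the draws of either dyad. Such variables are uncorrelated across distinct unordered pairs $\{d,e\}$, so they contribute $O_p(J/N)$. Finally, with the bounded function $\phi=\E\cK_n[q^0]$,
\[
\frac1{N^2}\sum_{d\ne e}\E_dk_{de}=\frac1N\sum_e\{\phi(\zeta_e)-\E\phi(\zeta_e)\}+O(J/N).
\]
Assumption \ref{a:band} implies $J/N=o(1/n)$. Combining these steps with \eqref{eq:score} and \eqref{eq:G},
\begin{equation}\label{eq:lin}
\Gamma_n(\widehat\beta_n-\beta_0)=\avg\xi_d+O_p(\sqrt\kappa/n)+o_p(1/n),
\end{equation}
where $\xi_d=z_d^0\varepsilon_d(s_d)-\phi(\zeta_d)+\E\phi(\zeta_d)$.

\medskip\noindent\textbf{Part 3: Limit distribution.}
Let $\Gamma_n^0=N^{-1}\sum_dz_d^0(W_d',s_d')$, which is a function of the types. By Lemma \ref{l:mf}, $\Gamma_n-\Gamma_n^0=o_p(1)$. Hence the singular values of $\Gamma_n^0$ are bounded below on a set of types whose probability tends to one. On this set, the Cauchy--Schwarz inequality gives $N^{-1}\sum_d(a'z_d^0)^2\ge c$ for every unit vector $a$.

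Let $F_d$ be the distribution function of $U_d$, and let $U_d^\dagger$ be an independent copy of $U_d$. By Assumption \ref{a:sr},
\[
\E(a'\xi_d)^2\ge\E\operatorname{Var}(a'\xi_d\mid v_d)\ge c\,(a'z_d^0)^2\int F_d(1-F_d)=\frac c2(a'z_d^0)^2\,\E|U_d-U_d^\dagger|.
\]
Jensen's inequality gives $\E|U_d-U_d^\dagger|\ge\E|U_d|\ge c$. Thus $\Upsilon_n=N^{-1}\sum_d\E\xi_d\xi_d'$ has eigenvalues in $[c,C]$, and so does $\Sigma_n=(\Gamma_n^0)^{-1}\Upsilon_n((\Gamma_n^0)^{-1})'$. The $\xi_d$ are independent, centered and bounded. By Lyapunov's theorem,
\[
Z_n=\Sigma_n^{-1/2}(\Gamma_n^0)^{-1}N^{-1/2}\sum_d\xi_d\Rightarrow\mathcal N(0,I).
\]
This holds along every sequence of types in the sets just described, and hence unconditionally. Equation \eqref{eq:lin} also gives $\widehat\beta_n-\beta_0=O_p(1/n)$.

\medskip\noindent\textbf{Part 4: The variance estimator.}
Call an array negligible if its mean square over dyads is $o_p(1)$. By Lemmas \ref{l:mf} and \ref{l:first}, the array $\widehat D_d^*-R_d'\widehat\beta_n-A_i-A_j-\varepsilon_d(s_d)$ is negligible. The projection of $(\varepsilon_d(s_d))$ on the $n$-dimensional space of additive arrays has expected mean square at most $Cn/N$. Therefore $\widehat\varepsilon_d-\varepsilon_d(s_d)$ is negligible.

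Next, Lemma \ref{l:first} gives $\widehat\phi-\phi=\cK_n[\widehat q-q^0]+o_p(1)$ uniformly. On a cell $\mathcal Q$,
\[
|\cK_n[\widehat q-q^0]|\le\frac{CJ}N\sum_{\zeta_d\in\mathcal Q}|\widehat q_d-q_d^0|.
\]
With probability tending to one, the right side is bounded by a constant for all cells. Its average over cells is $o_p(1)$. Both $\nu$ and the empirical distribution of the $\zeta_d$ give each cell a mass of at most $C/J$. Hence $\widehat\phi-\phi$ tends to zero in mean square under both measures. It follows that $\widehat\xi_d-\xi_d$ is negligible, and the law of large numbers gives $\widehat\Sigma_n-\Sigma_n=o_p(1)$. Since $\kappa\le C|\gamma_0|$, the theorem follows from \eqref{eq:lin}. \qed

\subsection{Proof of Theorem \ref{th:lb}}\label{p:lb}

\textbf{Part 1: Two structures.}
Let $X_i$ be uniform on $[0,1]$, and put $x_i=\operatorname{sign}(X_i-1/2)$, $W_{ij}=x_ix_j$ and $A_i=0$. Let $v_d$ be independent of the types, with a smooth positive density on $[-22,22]$ that gives mass $0.99$ to $[-6,-4]$. Let $F_0$ be the uniform distribution function on $[-1,1]$. Let $B$ be a smooth function supported on $[-1/2,1/2]$ with integral one. Put $\epsilon=2c/\sqrt n$ and take $n$ large.

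In structure 0, $\theta_0=0$ and $U_d\sim F_0$. In structure 1, $\theta_0=\epsilon$ and $U_d=U_d^*+\epsilon W_d$, where $U_d^*$ has conditional distribution function $F_0+\epsilon W_dB$. The conditional mean of $U_d^*$ is $-\epsilon W_d$, so $U_d$ is centered. Both structures satisfy Assumptions \ref{a:samp}--\ref{a:mean} and \ref{a:smooth}. In both, stability reads
\begin{equation}\label{eq:br}
D_d=\1[u_d-v_d\le20S_d(D)]\quad\text{for all }d,
\end{equation}
with $u=U$ in structure 0 and $u=U^*$ in structure 1. In each case $|u_d|\le1$.

\medskip\noindent\textbf{Part 2: Many stable networks.}
Call $d$ regular if $v_d\in[-6,-4]$, in which case $u_d-v_d\in[3,7]$. Let $\Omega$ be the event that no agent has more than $0.02n$ irregular dyads. Then $P(\Omega)\to1$. Call a labeling $\ell\in\{-1,1\}^n$ balanced if $|\sum_i\ell_i|$ and $|\sum_i\ell_ix_i|$ are at most $n^{2/3}$. Let $\mathcal L_\ell$ be the set of networks with $D_{ij}=\1[\ell_i=\ell_j]$ on all regular dyads. On $\Omega$, for balanced $\ell$ and $D\in\mathcal L_\ell$,
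\begin{equation}\label{eq:blocks}
\left|S_{ij}(D)-(1+\ell_i\ell_j)/4\right|\le0.05 .
\end{equation}
Thus $20S_{ij}\ge9$ when $\ell_i=\ell_j$, and $20S_{ij}\le1$ otherwise. The right side of \eqref{eq:br} is therefore a monotone map of the finite lattice $\mathcal L_\ell$ into itself. Let $\mathbf D(\ell,X,v,u)$ be its greatest fixed point in $\mathcal L_\ell$. If $\ell$ is not balanced, first replace it by a balanced labeling that depends only on $X$. Outside $\Omega$, let $\mathbf D$ be the greatest stable network.

This network satisfies Assumption \ref{a:rank} however $\ell$ is drawn. Indeed, by \eqref{eq:blocks}, $\tilde R_{(i,k;j,l)}$ is within $0.2$ of
\[
\big((x_i-x_k)(x_j-x_l),\ (\ell_i-\ell_k)(\ell_j-\ell_l)/4\big)'.
\]
For balanced $\ell$, the second moment matrix of this vector over tetrads converges in probability to $\operatorname{diag}(4,1/4)$. The smallest singular value of $\Gamma_n$ is thus at least $(0.5-0.2)^2/4-o_p(1)$.

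\medskip\noindent\textbf{Part 3: Selection.}
Under $P_{n,1}$, draw $\ell$ uniformly and independently of everything else, and select $\mathbf D(\ell,X,v,U^*)$.

Let $\chi$ be a smooth function equal to $-1$ on $(-\infty,2]$ and to $1$ on $[8,\infty)$. Given $(\ell,X,v)$, let the variables $U_{ij}^\circ$ be independent with distribution functions
\[
u\mapsto F_0(u)+\epsilon W_{ij}\,\ell_i\ell_j\,\chi(u-v_{ij})B(u).
\]
Generate $U_d^\circ$ and $U_d^*$ from the same uniform variable by the quantile transformation. On $\Omega$, for balanced $\ell$ and $D\in\mathcal L_\ell$, we have $\ell_i\ell_j\chi(20S_{ij}(D))=1$. The two distribution functions then agree at $v_d+20S_d(D)$. Hence $U^\circ$ and $U^*$ define the same map \eqref{eq:br} on $\mathcal L_\ell$, and
\[
P\big(\mathbf D(\ell,X,v,U^\circ)=\mathbf D(\ell,X,v,U^*)\big)\to1 .
\]

Let $Q$ be the distribution of $(X,v,U^\circ)$, and let $Q_0$ be that of $(X,v,U)$ in structure 0. Under $P_{n,0}$, draw $\ell$ from its conditional distribution given $(X,v,U^\circ)$ in the preceding construction, evaluated at $U^\circ=U$. Then select $\mathbf D(\ell,X,v,U)$. This is an admissible selection rule. Applying the same rule under $Q$ reproduces the data distribution of $P_{n,1}$ up to $o(1)$. The two data distributions are therefore within $\mathrm{TV}(Q,Q_0)+o(1)$ in total variation.

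\medskip\noindent\textbf{Part 4: The distance.}
This is a second moment calculation of the kind used for planted partitions by Mossel, Neeman and Sly (2015). Let $r_d$ be the value of $2\,\partial_u\{\chi(u-v_d)B(u)\}$ at $u=U_d$. Under $Q_0$, the $r_d$ are i.i.d., bounded, centered and independent of $X$. Moreover,
\[
\frac{dQ}{dQ_0}=\E_\ell\prod_{i<j}(1+\epsilon W_{ij}\ell_i\ell_jr_{ij}).
\]
Put $\lambda=\epsilon^2\E r_d^2$. The coordinatewise product of two independent uniform labelings is uniform, and $W_{ij}^2=1$. With $Z$ standard normal and $n\lambda<1$,
\[
\E_{Q_0}\Big(\frac{dQ}{dQ_0}\Big)^2=\E_\ell\prod_{i<j}(1+\lambda\ell_i\ell_j)\le\E_\ell e^{\lambda(\sum_i\ell_i)^2/2}=\E\cosh^n(\sqrt\lambda Z)\le(1-n\lambda)^{-1/2}.
\]
Since $n\lambda\le Cc^2$, a small $c$ gives $\mathrm{TV}(Q,Q_0)\le1-2\alpha$. The events $|\check\theta_n|<\epsilon/2$ and $|\check\theta_n-\epsilon|<\epsilon/2$ are disjoint. The two error probabilities therefore sum to at least $2\alpha-o(1)$. \qed

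\section{Technical Appendix}\label{app:B}

\subsection{The number of stable networks}

The next proof describes each stable network by a short code, in the spirit of Kleitman and Winston (1982). Averages over agents are approximated by small samples, as in Arora, Karger and Karpinski (1999). Chatterjee and Dembo (2016) exploit a related low complexity of subgraph statistics. Here the sampling is repeated at every scale, and only on the links that are still undetermined.

\begin{lemma}\label{l:count}
Let $p_d:\cS\to[0,1]$ be Lipschitz with a common constant $\Lambda\ge1$. There is a constant $C$, depending only on $\Lambda$ and on the bound and dimension of $\psi$, such that
\[
\sum_{D\in\{0,1\}^N}\prod_dp_d(S_d(D))^{D_d}\{1-p_d(S_d(D))\}^{1-D_d}\le\exp(Cn\log^2n).
\]
\end{lemma}

\begin{proof}
Let $u_d$ be independent and uniform on $[0,1]$. The sum is the expected number of solutions of the system $D_d=\1[u_d\le p_d(S_d(D))]$. Extend $p_d$ outside $\cS$ by projecting its argument onto $\cS$.

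\medskip\noindent\textbf{Step 1. A decoder.}
Let $m=\lceil\log_2n\rceil$ and $\pi_r=\min\{1,C_02^r\log n/n\}$, with $C_0$ chosen below. The inputs are an infinite string of bits and sets of agents $V_0,\dots,V_{m-1}$ with $|V_r|\le2n\pi_r$. The decoder maintains nested closed intervals $J_d^r$ of length $2^{-r}$, starting from $J_d^0=[0,1]$. Let $H_r=\{d:u_d\in J_d^r\}$. Initially no dyad has a value. Stage $r=0,\dots,m$ proceeds as follows.
\begin{enumerate}
\item[(a)] Each unassigned dyad outside $H_r$ is assigned 1 if $u_d$ lies to the left of $J_d^r$, and 0 otherwise.
\item[(b)] For each agent whose degree in $H_r$ exceeds $11n2^{-r}$, all its unassigned dyads are assigned by reading bits. Call the remaining unassigned dyads open. Each agent has at most $11n2^{-r}$ open dyads. If $r=m$, assign them by reading bits, output the network, and stop.
\item[(c)] Let $D^r$ take the assigned values, and zero on open dyads. Read provisional values for the open dyads that meet $V_r$, and insert them in $D^r$ to obtain $\dot D^r$. For every dyad, compute
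\[
\widehat S_{ij}=S_{ij}(D^r)+\frac1{n\pi_r}\sum_{k\in V_r\setminus\{i,j\}}\left\{\psi_{ijk}(\dot D^r_{ik},\dot D^r_{jk})-\psi_{ijk}(D^r_{ik},D^r_{jk})\right\}.
\]
\item[(d)] Let $J_d^{r+1}$ be the subinterval of $J_d^r$ of length $2^{-r-1}$ whose midpoint is closest to $p_d(\widehat S_d)$.
\end{enumerate}

\noindent\textbf{Step 2. Every solution is an output.}
Fix $u$ and a solution $D$, and let each bit that is read be the true value of the dyad concerned. I choose the sets $V_r$ so that $p_d(S_d(D))\in J_d^r$ for all $d$ and $r$. This property ensures that the assignments in (a) are correct.

Suppose the property holds at stage $r$. Include each agent in $V_r$ independently with probability $\pi_r$. Then $\widehat S_{ij}$ is unbiased for $S_{ij}(D)$, and it is exact if $\pi_r=1$. Otherwise, at most $22n2^{-r}$ agents $k$ can contribute to the sum. The contributions are independent. Each is at most $C2^{-r}/(C_0\log n)$, and their total variance is at most $C4^{-r}/(C_0\log n)$. For large $C_0$, Bernstein's inequality and a union bound give
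\[
\max_d|\widehat S_d-S_d(D)|\le2^{-r-2}/\Lambda
\]
with probability greater than $1/2$. Also, $|V_r|\le2n\pi_r$ with probability at least $1/2$. Some $V_r$ has both properties. For this set, $|p_d(\widehat S_d)-p_d(S_d(D))|\le2^{-r-2}$, so $p_d(S_d(D))\in J_d^{r+1}$.

\medskip\noindent\textbf{Step 3. Counting outputs.}
Let $L$ be the number of bits read. For fixed $u$ and $(V_r)$, the strings that the decoder can consume form a prefix-free set. Their number is the mean of $2^L$ under independent fair bits. There are at most $2^{nm}$ choices of $(V_r)$. By Step 2 and Fubini's theorem, the expected number of solutions is at most $2^{nm}\sup\E2^L$. Here the supremum is over inputs and the expectation is over $u$.

Each use of (c) reads at most $22C_0n\log n$ bits, and at most $11n$ dyads are open at the last stage. Hence
\[
L\le Cn\log^2n+\sum_iM_i,\qquad M_i=\max_{r\le m}\ \deg_{H_r}(i)\,\1[\deg_{H_r}(i)>11n2^{-r}].
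\]

Fix the inputs. The decoder observes only whether each $u_d$ lies to the left of, inside, or to the right of the successive intervals. Given these observations through stage $r$, the intervals $J_d^{r+1}$ are determined, and the $u_d$ with $d\in H_r$ are independent and uniform on $J_d^r$. Thus $H_{r+1}$ retains each dyad of $H_r$ independently with probability $1/2$. Consequently the exit times of the dyads are independent, and $\deg_{H_r}(i)$ is binomial with parameters $n-1$ and $2^{-r}$. Since $e^7<2^{11}$,
\[
\E4^{M_i}\le1+\sum_{r\le m}2^{-11n2^{-r}}\,\E8^{\deg_{H_r}(i)}\le1+\sum_{r\le m}(e^72^{-11})^{n2^{-r}}\le m+2 .
\]

Finner's (1992) inequality gives $\E\prod_iY_i\le\prod_i(\E Y_i^2)^{1/2}$ whenever the $Y_i\ge0$ are functions of independent variables, each of which enters at most two of them. Each exit time enters only two of the $M_i$. Therefore $\E2^{\sum_iM_i}\le(m+2)^{n/2}$, which completes the proof.
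\end{proof}

\subsection{Lemmas for moderate externalities}\label{b:elim}

Assumptions \ref{a:samp}, \ref{a:sr} and \ref{a:mod} hold in this subsection. The approach is to control the links that dominance does not determine. Leung (2019) does this by a percolation argument in sparse networks.

Fix a set $F$ of dyads and start from the set of all networks. In each round, consider simultaneously all free dyads $d\notin F$. Fix $D_d=1$ if $t_d\le\min S_d(D)'\gamma_0$, and fix $D_d=0$ if $t_d>\max S_d(D)'\gamma_0$. The extrema are over the current set of networks. Stop when a round fixes nothing.

Let $\cC^F$ be the final set of networks, and let $H^F\supseteq F$ be the set of dyads left free. Let $D^F\in\cC^F$ be the network that equals zero on $H^F$. Let $\Delta_i^F$ be the degree of $i$ in $H^F\setminus F$, and let
\[
I_d^F=\Big(\min_{D\in\cC^F}S_d(D)'\gamma_0,\ \max_{D\in\cC^F}S_d(D)'\gamma_0\Big].
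\]
The definition of $\kappa$ gives
\begin{equation}\label{eq:length}
|I_{ij}^F|\le\kappa\,\{\deg_{H^F}(i)+\deg_{H^F}(j)\}/n .
\end{equation}
Induction on the rounds establishes three facts.
\begin{enumerate}
\item[(E1)] $\cC^F$ does not depend on the draws of the dyads in $F$.
\item[(E2)] $\cE_n\subseteq\cC^F\subseteq\cC^{F'}$ whenever $F\subseteq F'$.
\item[(E3)] If $E\subseteq H^F\setminus F$, the procedures for $F$ and $F\cup E$ coincide. Hence $\cC^{F\cup E}=\cC^F$, and $t_d\in I_d^{F\cup E}$ for all $d\in E$.
\end{enumerate}

\begin{lemma}\label{l:deg}
If $|F|\le4$, then $P(\deg_{H^F}(i)\ge k)\le Ce^{-ck}$ for all $i$ and $k$. If $|F|\le2$, then $\E(\Delta_i^F)^2\le C\kappa$.
\end{lemma}

\begin{proof}
Let $E$ be a fixed set of dyads disjoint from $F$. By (E1), the variables $t_d$, $d\in E$, are independent of each other and of $\cC^{F\cup E}$. Their densities are at most $\bar g$. By (E3) and \eqref{eq:length}, for any $x>0$,
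\begin{equation}\label{eq:key}
P\big(E\subseteq H^F,\text{ and all endpoints of }E\text{ have degree at most }x\text{ in }H^F\big)\le(\rho x/n)^{|E|}.
\end{equation}

Choose $a>1$ and $\epsilon>0$ with $a\rho<1-2\epsilon$. Suppose that $i$ has positive degree in $H^F$. Starting from $i$, move to a neighbor in $H^F$ whose degree exceeds $a$ times the current degree, and continue while this is possible. The walk ends at an agent with some degree $k\ge\deg_{H^F}(i)$. It traces a path of length at most $\log k/\log a$. All agents on the path, and all neighbors of the last one, have degree at most $ak$.

Take $k$ large and $r=\lfloor\epsilon k\rfloor$. Call a configuration a path from $i$ of length at most $\log k/\log a$, together with $r$ dyads at its last agent that belong neither to $F$ nor to the path. If the walk ends at degree $k$, then $H^F$ contains at least $\binom{k-5}r$ configurations in which every agent has degree at most $ak$.

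I bound the expected number of such configurations by \eqref{eq:key}. At each step of the path, there are at most 4 choices in $F$. There are at most $n$ other choices, each of which carries a factor $a\rho k/n\le k/n$. The last $r$ dyads contribute at most $\binom nr(a\rho k/n)^r\le(a\rho k)^r/r!$. By Markov's inequality, the probability that the walk ends at degree $k$ is at most
\[
\sum_{l\le\log k/\log a}(4+k)^l\,\frac{(a\rho k)^r}{r!\binom{k-5}r}\le e^{C\log^2k}\Big(\frac{a\rho}{1-2\epsilon}\Big)^r\le Ce^{-ck}.
\]
Summing over the possible final degrees proves the first claim.

Now let $|F|\le2$, and let $E$ consist of one or two dyads outside $F$. By (E1), (E3), \eqref{eq:length} and the first claim applied to $F\cup E$,
\[
P(E\subseteq H^F)\le\E\prod_{d\in E}\bar g\,|I_d^{F\cup E}|\le C(\kappa/n)^{|E|}.
\]
Summing over dyads and pairs of dyads at $i$ gives $\E(\Delta_i^F)^2\le C(\kappa+\kappa^2)\le C\kappa$.
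\end{proof}

Extend $S_d$ and $z_d$ to $p\in[0,1]^N$ by taking expectations under independent links with probabilities $p$. The map $p\mapsto(P(t_d\le S_d(p)'\gamma_0))_d$ is a contraction with modulus $\rho$ in the maximum norm. Let $p^0$ be its fixed point, and put
\[
s_d=S_d(p^0),\qquad z_d^0=z_d(p^0),\qquad D_d^0=y_d(s_d).
\]
The links of $D^0$ are independent, and $\E S_d(D^0)=s_d$.

\begin{lemma}\label{l:mf}
Let $r_n=\sqrt{\log n/n}$. With probability at least $1-1/n$, the following holds for all $|F|\le1$ and all $D\in\cC^F$. Each agent has at most $Cnr_n$ dyads on which $D$ and $D^0$ differ, and
\[
\max_d\big\{|S_d(D)-s_d|+|z_d(D)-z_d^0|\big\}\le Cr_n .
\]
\end{lemma}

\begin{proof}
For $x\ge0$, define the set $Y_d(x)=\{\1[t_d\le s_d'\gamma_0-x],\ \1[t_d\le s_d'\gamma_0+x]\}$, which contains $D_d^0$. Put
\[
\Phi_{ij}^\pm(x)=\frac1n\sum_{k\ne i,j}\ \max_{a\in Y_{ik}(x),\,b\in Y_{jk}(x)}\pm\gamma_0'\psi_{ijk}(a,b).
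\]
Suppose that a function $\varphi$ is independent of $t_d$ and satisfies $|\varphi(1)-\varphi(0)|\le\kappa$. Then $\max_{Y_d(x)}\varphi$ exceeds $\varphi(D_d^0)$ only if $t_d$ lies in one interval of length $x$, determined by the sign of $\varphi(1)-\varphi(0)$. The expected excess is at most $\kappa\bar gx$. Applying this first to $a$ and then to $b$ gives $\E\Phi_d^\pm(x)\le\pm s_d'\gamma_0+\rho x$.

The terms of $\Phi_d^\pm(x)$ are bounded and independent across $k$. By Hoeffding's inequality, with probability at least $1-1/(2n)$,
\[
\Phi_d^\pm(x)\le\pm s_d'\gamma_0+\rho x+Cr_n
\]
for both signs, all $d$, and all multiples $x$ of $1/n$ up to $1+2\sup_{\cS}|s'\gamma_0|$.

Let $x^*=\max_d\max_{D\in\cC^F}|(S_d(D)-s_d)'\gamma_0|$, and let $x$ be $x^*$ rounded up to a multiple of $1/n$. If $d\notin F$ and $Y_d(x)$ has a single element, the elimination procedure has fixed $D_d$ at that element. Thus $D_d\in Y_d(x)$ for all $D\in\cC^F$ and $d\notin F$. The last display then gives
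\[
x^*\le\rho(x^*+1/n)+Cr_n+\kappa/n,
\]
and so $x^*\le Cr_n$.

It follows that $D_d\ne D_d^0$ only if $d\in F$ or $|t_d-s_d'\gamma_0|\le Cr_n$. The latter events are independent, and each has probability at most $Cr_n$. By Hoeffding's inequality again, with probability at least $1-1/(2n)$, at most $Cnr_n$ of them occur at each agent and $\max_d|S_d(D^0)-s_d|\le Cr_n$. This proves the claims on $D$ and $S_d$. The claim on $z_d$ follows from (Z2).
\end{proof}

\subsection{The first-step estimator}

\begin{lemma}\label{l:first}
Let Assumptions \ref{a:samp}, \ref{a:sr}, \ref{a:smooth} and \ref{a:band} hold. On a set of types whose probability tends to one:
\begin{enumerate}
\item[(i)] Each cell has $\nu$-measure at most $C/J$. Moreover, $|\cK(\zeta,\zeta')|\le CJ$, and $\cK(\zeta,\zeta')=0$ if $\zeta$ and $\zeta'$ lie in different cells.
\item[(ii)] With probability tending to one, each cell contains at most $CN/J$ of the points $\zeta_d$.
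\item[(iii)] If the $q_d$ are uniformly bounded and each depends only on the draws of $d$, then $\|\E\cK_n[q]\|_\infty\le C$ and $\|\cK_n[q]-\E\cK_n[q]\|_\infty=O_p(n^{-1/2-\delta/3})$.
\item[(iv)] $\|\E\widehat f-f\|_\infty\le Ch^M=o(1/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the agents into those with $i\le n/2$ and the rest. For each half and each cube of side $h$ in the partition of $[0,1]^K$, consider the Gram matrix of the rescaled monomials, summed over the $X_i$ in the cube and divided by $nh^K$. Its unconditional expectation has eigenvalues in $[c,C]$. Since $nh^K\ge n^\delta$ for large $n$, Bernstein's inequality shows that all these matrices have eigenvalues in $[c/2,2C]$ with probability tending to one.

On this event, $\nu(\mathcal Q)\le C/J$ for each cell $\mathcal Q$. Keeping only the dyads with $i\le n/2<j$ bounds the Gram matrix of $\nu$ on $\mathcal Q$ from below. The bound is a Kronecker product of two of the above matrices and a Lebesgue Gram matrix in $v$, multiplied by $c/J$. Hence $\int_{\mathcal Q}b^2d\nu\ge(c/J)\sup_{\mathcal Q}b^2$ for all $b\in\mathcal P$. The orthonormal basis can thus be chosen with a fixed number of elements supported on each cell, each bounded by $C\sqrt J$. This proves (i).

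The average of the distributions of the $\zeta_d$ is $f\,d\nu$, and $f$ is bounded. Together with (i), this gives the first part of (iii). It also gives (ii), by Bernstein's inequality. The same inequality shows that all the coefficients $N^{-1}\sum_dq_db_m(\zeta_d)$ are within $C\sqrt{\log n/N}$ of their means with probability tending to one. The uniform deviation in (iii) is therefore $O_p(\sqrt{J\log n/N})$, and $J=o(n^{1-\delta})$.

Finally, $\E\widehat f=\int\cK(\zeta,\cdot)f(\zeta)\,d\nu(\zeta)$. This integral operator reproduces $\mathcal P$, and it is bounded in the supremum norm by (i). By Taylor's theorem, $f$ is uniformly within $Ch^M$ of an element of $\mathcal P$. This proves (iv).
\end{proof}

\end{document}
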